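# Evolution of Information in Multi-Armed Bandits: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Han and Qian determined, at every time horizon, the order of the optimal success probability and mutual information in a bandit with one good arm. We give a short, self-contained proof of their theorem that treats all horizons together. The converse rests on one identity: each pull multiplies the expected geometric mean of the posterior by a constant that does not depend on the algorithm. For achievability, we count the pulls of the good arm made while the learner is still unsure of it. The identity also applies at stopping times, where it proves a conjecture of the same authors.

## 1 Introduction

A learner faces $n\ge2$ arms. One of them, $a^\star\sim\mathrm{Unif}([n])$, has reward law $f_+$, and all the others have reward law $f_-$, where
$$f_+=\mathrm{Ber}\Big(\frac{1+\Delta}{2}\Big),\qquad f_-=\mathrm{Ber}\Big(\frac{1-\Delta}{2}\Big).$$
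The learner knows $n$ and $\Delta$. In round $s$ it pulls an arm $a_s$ and sees a reward $r_s$. After $t$ rounds it holds the history $\mathcal H_t=(a_1,r_1,\dots,a_t,r_t)$ and makes a guess $\widehat a$. Gu, Han and Qian (2025), henceforth GHQ, studied
$$p_t^\star=\sup_{\mathrm{Alg}}\mathbb P(\widehat a=a^\star),\qquad I_t^\star=\sup_{\mathrm{Alg}}I(a^\star;\mathcal H_t).$$

They found that $I_t^\star$ passes through four regimes, and their proof is divided accordingly:

1. *Achievability.* The lower bound on $I_t^\star$ is proved separately in several ranges of $t$. The arguments use changes of measure on random walks, Hoeffding's inequality, a correlation inequality and Fano's inequality.
2. *Converse.* An information bound and Fano's inequality control $p_t^\star$ for large $t$. A boosting reduction, which itself relies on the achievability theorem, transfers this to small $t$.

This paper gives a proof that needs none of these tools and no division into ranges.

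**Notation and terminology.** Logarithms are natural, and $\wedge,\vee$ denote minimum and maximum. As in GHQ, *achievability* means a lower bound on $p_t^\star$ or $I_t^\star$, and *converse* means an upper bound. Their hypothesis $\Delta=1-\Omega(1)$ says that $\Delta\le\Delta_0$ for a fixed $\Delta_0<1$. The constants in $\lesssim,\gtrsim,\asymp$ depend only on $\Delta_0$. Put
$$m=t\Delta^2,\qquad q=\frac{1\vee m}{n}\wedge1,\qquad \gamma=\frac{1+\Delta}{1-\Delta},\qquad \kappa=\frac{4\Delta^2}{1-\Delta^2}\asymp\Delta^2 .$$
Then
$$2\Delta\le\log\gamma\le\frac{2\Delta}{1-\Delta},\qquad \mathrm{KL}(f_+\|f_-)=\mathrm{KL}(f_-\|f_+)=\Delta\log\gamma\le\kappa. \tag{1}$$

Algorithms may be randomized. They may also halt early, leaving the remaining rounds idle, which changes neither supremum. Given the history so far, each decision is independent of $a^\star$, so only rewards move the posterior $\pi_s(i)=\mathbb P(a^\star=i\mid\mathcal H_s)$. Since $f_+(r)/f_-(r)=\gamma^{2r-1}$, Bayes' rule gives
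$$\pi_s(i)\propto\gamma^{X_s^i},\qquad\text{where } X_s^i=\sum_{u\le s:\,a_u=i}(2r_u-1) \tag{2}$$
is the *score* of arm $i$. Let $w_s=\pi_{s-1}(a_s)$ be the posterior weight of the arm about to be pulled, with $w_s=0$ in an idle round. If an arm is pulled, the law of $r_s$ given $(\mathcal H_{s-1},a_s)$ is
$$\bar f_s=w_sf_++(1-w_s)f_-.$$

### 1.1 Main results and discussions

We prove the main theorem of GHQ in full, including its assertion about their algorithm.

**Theorem 1.1** (GHQ, Theorem 1.1). *Let $0<\Delta\le\Delta_0<1$. For every integer $t\ge1$, with $m=t\Delta^2$,*
$$p_t^\star\asymp\begin{cases}1/n& m\le1,\\ m/n&1<m\le n,\\ 1&m>n,\end{cases}\qquad\quad I_t^\star\asymp\begin{cases}m/n&m\le1,\\ m^2/n&1<m\le\log n,\\ (m\log n)/n&\log n<m\le n,\\ \log n&m>n.\end{cases}$$
*Algorithm 1 below attains both lower bounds.*

The seven cases amount to two formulas:
$$p_t^\star\asymp q,\qquad I_t^\star\asymp q\cdot(m\wedge\log n). \tag{3}$$
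The right-hand sides agree exactly with those of the theorem when $n\ge3$, and up to a factor $\log2$ when $n=2$. In words, the learner reaches the good arm with probability of order $q$. It then gains about $\Delta^2$ nats per pull, until either the time or the entropy runs out.

Two observations give (3).

1. *Count the informative pulls.* A pull of $a^\star$ contributes order $\Delta^2$ to the information whenever $w_s$ is bounded away from $1$. First-moment estimates show that Algorithm 1 makes enough such pulls.
2. *Track the geometric mean of the posterior.* Whichever arm is pulled, exactly one of the $n$ hypotheses predicts $f_+$ and the rest predict $f_-$. The expected geometric mean therefore decays at a rate that the learner cannot influence. While the geometric mean is near its initial value, the posterior is near uniform, which bounds both success probability and information.

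The second observation also settles the conjecture of GHQ about budgets that hold only in expectation (Proposition 4.1).

### 1.2 Related work

**The original proof.** The only earlier proof of Theorem 1.1 known to us is that of GHQ, and we keep two of its ingredients. The first is their algorithm, built on the sequential test of Wald (1945), with the argument for its success probability (Lemma 2.1(a),(b)). The second is their bound on information by a sum of success probabilities (the upper bound in Lemma 2.2), which they trace to Rajaraman et al. (2024). Both are proved again here. Our contribution is the information lower bound and the potential argument for the converse.

**Information inequalities.** Bounding a one-step information gain from below by Pinsker's inequality is familiar from Russo and Van Roy (2016). The comparison of KL divergence with Hellinger distance inside Lemma 3.2 is known (Yang and Barron, 1998, Lemma 4), and GHQ apply it to laws of histories. Hellinger and other $f$-divergence substitutes for Fano's inequality appear in Chen, Guntuboyina and Zhang (2016) and, for interactive problems, in Chen et al. (2024).

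**Geometric means of likelihoods.** The expectation of our potential is the affinity of several distributions introduced by Matusita (1967). Its negative logarithm is the umlaut information of Girardi et al. (2025); see Section 4.1. Balsubramani (2026) develops related martingale identities for pairs of bandit instances.

### 1.3 Organization

Section 2 proves the lower bounds in (3), and Section 3 proves the upper bounds. Section 4 interprets the potential and treats stopping times. It is not needed for Theorem 1.1.

## 2 Achievability

Let $b=\lceil1/\Delta\rceil$. Since $1/\Delta\le b\le2/\Delta$, (1) gives
$$e^2\le\gamma^b\le e^{4/(1-\Delta)}\lesssim1. \tag{4}$$
Scores are integers, so the threshold $-1/\Delta$ of GHQ is equivalent to $-b$. Their algorithm is the following.

> **Algorithm 1.** Order the arms uniformly at random. In each round, pull the first arm not yet discarded, and discard it if its score reaches $-b$. After $t$ pulls, output the first arm not yet discarded. If all arms have been discarded, halt and output the first arm in the order.

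**Theorem 2.1** (Achievability). *For every $t\ge1$, Algorithm 1 satisfies*
$$\mathbb P(\widehat a=a^\star)\gtrsim q,\qquad I(a^\star;\mathcal H_t)\gtrsim q\,(m\wedge\log n).$$

For the analysis, draw an infinite reward sequence for each arm in advance. Let $Z_k$ be the score of $a^\star$ after its first $k$ rewards. Let $S$ be the number of pulls needed to discard all arms placed before $a^\star$, ignoring the budget. Then $Z$ is a $\pm1$ random walk with drift $\Delta$, independent of $S$.

**Lemma 2.1** (Random walk estimates).

- (a) $\mathbb P(S\le t/2)\ge q/16$.
- (b) $\mathbb P(Z_k=-b\text{ for some }k)\le1/6$.
- (c) $\mathbb P(\gamma^{Z_k}>2n)\le1/2$ *for each integer* $0\le k\le(\log n)/\kappa$.

**Proof.** (a) Let $W$ be the score walk of a bad arm, and let $T$ be its hitting time of $-b$. Since $W_k+\Delta k$ is a martingale, $\Delta\,\mathbb E[T\wedge k]=-\mathbb E W_{T\wedge k}\le b$ for all $k$. Hence $\mathbb ET\le2/\Delta^2$.

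The position $J$ of $a^\star$ in the order is uniform on $[n]$. If $J\le\lceil m/8\rceil$, then $\mathbb E[S\mid J]\le2(J-1)/\Delta^2\le t/4$. Markov's inequality gives
$$\mathbb P(S\le t/2)\ge\tfrac12\,\mathbb P\big(J\le\lceil m/8\rceil\big)\ge q/16 .$$

(b) The process $\gamma^{-Z_k}$ is a nonnegative martingale started at $1$. By the maximal inequality, it reaches $\gamma^b$ with probability at most $\gamma^{-b}\le e^{-2}<1/6$.

(c) We have $\mathbb E\gamma^{Z_1}=\frac{1+\Delta}2\gamma+\frac{1-\Delta}2\gamma^{-1}=1+\kappa$. Thus $\mathbb E\gamma^{Z_k}\le e^{\kappa k}\le n$, and Markov's inequality applies. ∎

The next lemma turns pulls of the good arm into information. Its upper bound is used in Section 3.

**Lemma 2.2** (Information per pull). *Every algorithm satisfies*
$$2\Delta^2\,\mathbb E\sum_{s=1}^t\mathbf 1\{a_s=a^\star\}(1-w_s)\;\le\; I(a^\star;\mathcal H_t)\;\le\;\kappa\sum_{s=1}^t\mathbb Ew_s .$$

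**Proof.** By the chain rule, $I(a^\star;\mathcal H_t)=\sum_{s=1}^t\mathbb E D_s$, where $D_s=0$ in an idle round and otherwise
$$\begin{aligned}D_s&=w_s\,\mathrm{KL}(f_+\|\bar f_s)+(1-w_s)\,\mathrm{KL}(f_-\|\bar f_s)\\&=w_s\,\mathrm{KL}(f_+\|f_-)-\mathrm{KL}(\bar f_s\|f_-).\end{aligned}$$
The second line is at most $\kappa w_s$ by (1). Pinsker's inequality bounds the first line from below by
$$2w_s(1-w_s)^2\Delta^2+2(1-w_s)w_s^2\Delta^2=2\Delta^2w_s(1-w_s).$$
Finally, $w_s=\mathbb P(a_s=a^\star\mid\mathcal H_{s-1},a_s)$, so $\mathbb E[w_s(1-w_s)]=\mathbb E[\mathbf 1\{a_s=a^\star\}(1-w_s)]$. ∎

**Proof of Theorem 2.1.** Let $\mathcal E$ be the event that $S\le t/2$ and $Z$ never hits $-b$. On $\mathcal E$, the algorithm pulls $a^\star$ in all of the rounds $S+1,\dots,t$ and then outputs it.

*Success probability.* By independence and Lemma 2.1, $\mathbb P(\mathcal E)\ge\frac q{16}\cdot\frac56$.

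*Mutual information.* Let $K=\frac t2\wedge\frac{\log n}{\kappa}$. For each integer $0\le k<K$, put $\mathcal E_k=\mathcal E\cap\{\gamma^{Z_k}\le2n\}$. Again by independence and Lemma 2.1,
$$\mathbb P(\mathcal E_k)\ge\frac q{16}\Big(1-\frac16-\frac12\Big)=\frac q{48}.$$
On $\mathcal E_k$ we have $S+k<t$, so round $s=S+k+1$ is within the budget and pulls $a^\star$. Just before this pull, $a^\star$ has score $Z_k$ and every other arm has score at least $-b$. By (2),
$$\frac{w_s}{1-w_s}\le\frac{2n}{(n-1)\gamma^{-b}}\le4\gamma^b,\qquad\text{so}\qquad 1-w_s\ge\frac1{1+4\gamma^b}.$$
There are at least $K$ values of $k$, and they give distinct rounds. Lemma 2.2 and (4) therefore yield
$$I(a^\star;\mathcal H_t)\ge\frac{2\Delta^2}{1+4\gamma^b}\sum_{0\le k<K}\mathbb P(\mathcal E_k)\gtrsim q\,\Delta^2K\asymp q\,(m\wedge\log n).\qquad∎$$

## 3 Converse

**Theorem 3.1** (Converse). *For every $t\ge1$, every algorithm satisfies*
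$$\mathbb P(\widehat a=a^\star)\lesssim q,\qquad I(a^\star;\mathcal H_t)\lesssim q\,(m\wedge\log n).$$

For a positive probability vector $\pi$ on $[n]$, define the potential
$$G(\pi)=n\prod_{i=1}^n\pi(i)^{1/n}.$$
The AM–GM inequality gives $0<G\le1$, and the uniform prior $\pi_0$ has $G(\pi_0)=1$.

**Lemma 3.1** (Decay of the potential). *Let $N_t\le t$ be the number of pulls in the first $t$ rounds. Every algorithm satisfies*
$$\mathbb E[1-G(\pi_t)]\le\frac\kappa n\,\mathbb EN_t .$$

**Proof.** Suppose an arm is pulled in round $s$. Bayes' rule multiplies its posterior weight by $f_+(r_s)/\bar f_s(r_s)$, and each of the other $n-1$ weights by $f_-(r_s)/\bar f_s(r_s)$. Hence
$$G(\pi_s)=G(\pi_{s-1})\,\frac{f_+(r_s)^{1/n}f_-(r_s)^{1-1/n}}{\bar f_s(r_s)}.$$
Averaging over $r_s\sim\bar f_s$ cancels the denominator:
$$\mathbb E[G(\pi_s)\mid\mathcal H_{s-1},a_s]=\rho\,G(\pi_{s-1}),\qquad \rho=\sum_{r\in\{0,1\}}f_-(r)\Big(\frac{f_+(r)}{f_-(r)}\Big)^{1/n}. \tag{5}$$
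From $x^{1/n}\ge1+\frac1n\log x$ we get $\rho\ge1-\frac1n\mathrm{KL}(f_-\|f_+)\ge1-\kappa/n$. Since $G\le1$, a pull lowers $G$ by at most $\kappa/n$ in conditional expectation. An idle round leaves it unchanged. Summing over rounds proves the lemma. ∎

**Lemma 3.2** (The potential controls the posterior). *Every positive probability vector $\pi$ on $[n]$ satisfies*
$$\max_i\pi(i)\le\frac2n+4\big(1-G(\pi)\big),\qquad \mathrm{KL}(\pi\|\pi_0)\le(4+2\log n)\big(1-G(\pi)\big).$$

**Proof.** Put $y_i=\sqrt{n\pi(i)}\in(0,\sqrt n]$, so that $\sum_iy_i^2=n$. By AM–GM,
$$h:=\frac1n\sum_i(y_i-1)^2=2-\frac2n\sum_iy_i\le2-2\sqrt{G(\pi)}\le2\big(1-G(\pi)\big).$$
The first claim follows from
$$\pi(i)=\frac{y_i^2}n\le\frac{2+2(y_i-1)^2}n\le\frac2n+2h.$$
For the second, let $g(y)=2y^2\log y-y^2+1$. Then $g(1)=g'(1)=0$, and $g''(y)=4+4\log y\le4+2\log n$ on $(0,\sqrt n]$. Taylor's theorem gives
$$\mathrm{KL}(\pi\|\pi_0)=\frac1n\sum_ig(y_i)\le(2+\log n)\,h.\qquad∎$$

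**Proof of Theorem 3.1.** Recall that $\kappa t\asymp m$.

*Success probability.* For $0\le s\le t$, Lemmas 3.1 and 3.2 give
$$\mathbb E\max_i\pi_s(i)\le\frac{2+4\kappa t}n\wedge1\lesssim q. \tag{6}$$
In particular, $\mathbb P(\widehat a=a^\star)=\mathbb E\,\pi_t(\widehat a)\lesssim q$.

*Mutual information.* The same two lemmas and the entropy bound $I(a^\star;\mathcal H_t)\le\log n$ give
$$I(a^\star;\mathcal H_t)=\mathbb E\,\mathrm{KL}(\pi_t\|\pi_0)\le\frac{(4+2\log n)\kappa t}n\wedge\log n\lesssim q\log n.$$
Also $w_s\le\max_i\pi_{s-1}(i)$, so Lemma 2.2 and (6) give $I(a^\star;\mathcal H_t)\lesssim\kappa tq\asymp qm$. The smaller of these two bounds is the claim. ∎

Theorems 2.1 and 3.1 establish (3), and hence Theorem 1.1.

## 4 Discussions

### 4.1 What the potential measures

Suppose an algorithm always makes exactly $t$ pulls, and let $P_i$ be the law of $\mathcal H_t$ given $a^\star=i$. Bayes' rule and (5) give
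$$\sum_H\prod_{i=1}^nP_i(H)^{1/n}=\mathbb E\,G(\pi_t)=\rho^t,$$
where $H$ ranges over histories. The left side is Matusita's affinity of $P_1,\dots,P_n$. By Girardi et al. (2025, Proposition 7), its negative logarithm equals the umlaut information
$$\min_Q\frac1n\sum_{i=1}^n\mathrm{KL}(Q\|P_i).$$
This measure of information is therefore exactly $t\log(1/\rho)$, whether or not the algorithm is interactive.

The same minimum occurs in the large-$t$ converse of GHQ. They bound it by taking $Q$ to be the law of the history when every arm is bad.

### 4.2 Stopping times

Now let the algorithm halt after a random number $N$ of pulls, subject only to $\mathbb EN\le t$. Let $I^\star_{t,\mathrm E}$ be the supremum of the mutual information between $a^\star$ and the complete history.

GHQ proved the lower bound in the next statement and conjectured the upper bound (their Section 4.3 and Appendix C.5). The obstacle they identified is that the budget constraint need not hold when every arm is bad. Lemma 3.1 counts pulls under the actual model, so this obstacle does not arise.

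**Proposition 4.1.** *For $0<t\le n/\Delta^2$,*
$$I^\star_{t,\mathrm E}\asymp\frac{t\Delta^2\log n}{n}.$$

**Proof.** *Achievability.* We use the randomization of GHQ. Let $t_0=\lceil n/\Delta^2\rceil$. With probability $t/t_0$, run Algorithm 1 with budget $t_0$, and otherwise halt at once. Then $\mathbb EN\le t$. The choice is independent of $a^\star$ and can be read from the history. By Theorem 2.1, the information is $\gtrsim(t/t_0)\log n$.

*Converse.* Since $N$ is almost surely finite, $\pi_s$ is eventually equal to $\pi_N$, the posterior given the complete history. Lemma 3.1 gives $\mathbb E[1-G(\pi_s)]\le\kappa t/n$ for every $s$. By bounded convergence, the same bound holds for $\pi_N$. Lemma 3.2 now shows that the information is
$$\mathbb E\,\mathrm{KL}(\pi_N\|\pi_0)\le\frac{(4+2\log n)\kappa t}{n}\lesssim\frac{t\Delta^2\log n}n.\qquad∎$$
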